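\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip,geometry}
\usepackage[numbers,sort&compress,square]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Minimax Optimal Rate of Constant-Coefficient First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With its minimax optimal constant stepsize, gradient descent reduces the objective gap of a smooth convex function to about $LD^2/(8N)$ in $N$ steps. This note asymptotically solves the same design problem over all linear first-order methods with constant coefficients. The coefficients may be tuned to $N$, may have either sign, and may use unlimited memory. We prove that the smallest gap such a method can guarantee from step $N$ onward is $(1+o(1))LD^2\log^2N/(4N^2)$. Hence no time-invariant method attains Nesterov's rate, and the triple momentum method on a regularized objective is optimal, including the leading constant. The obstruction is not visible on quadratics, where constant coefficients do achieve $O(LD^2/N^2)$.
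\end{abstract}

\section{Introduction}
The known optimal methods for smooth convex minimization all change their coefficients as they run. Consider instead a method that applies the same rule at every step. For an $L$-smooth convex $f$, a starting point $x_0$ and real weights $K=(K_1,K_2,\dots)$, a \emph{constant-coefficient method} sets
\begin{equation}\label{eq:method}
x_k=x_0-\frac1L\sum_{j=0}^{k-1}K_{k-j}\nabla f(x_j)\qquad\forall k\ge1 .
\end{equation}
This covers every linear time-invariant recursion with scalar coefficients that queries one gradient per step and stays at $x_0$ when the gradients vanish. Taking all $K_j$ equal gives gradient descent with a constant stepsize.

Let $\mathcal F_{L,D}$ be the set of pairs $(f,x_0)$, in any dimension, in which $f$ is $L$-smooth, convex, and has a minimizer within distance $D$ of $x_0$. This note studies the design problem
\begin{equation}\label{eq:minimax}
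r(N)\,LD^2=\inf_{K}\ \sup_{(f,x_0)\in\mathcal F_{L,D}}\ \sup_{k\ge N}\ f(x_k)-\inf f .
\end{equation}
A method with no step counter should keep its accuracy once it has reached it, so we ask for the guarantee at every $k\ge N$. This is the notion of iteration complexity in \citet[Definition 3]{AS}. For gradient descent with a stepsize in $(0,2/L)$, it is the same as asking for it at $k=N$.

\citet{DT} conjectured that the best constant stepsize is the one balancing a Huber function against a quadratic, with rate asymptotic to $1/(8N)$. \citet{GSW} proposed a low-rank certificate for this rate and verified it numerically. The rate was proved by \citet{Kim} and the existence of the certificate by \citet{Zhang}. At the other extreme, time-varying coefficients give the rate $O(1/N^2)$~\cite{Nes83}, and the optimal rate is asymptotic to $1/N^2$~\cite{KF,Drori}. Our main result locates \eqref{eq:minimax} between these two.

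\begin{theorem}\label{thm:main}
As $N\to\infty$,
\[
r(N)=(1+o(1))\,\frac{\log^2N}{4N^2}.
\]
This rate is attained by taking $\rho=1-\frac{\log N}{N}$ and $m_{-1}=0$ in
\begin{equation}\label{eq:tmm}
m_k=\rho\, m_{k-1}+\tfrac1L\nabla f(x_k),\qquad
x_{k+1}=x_0+\rho^2\left(x_k-\tfrac1L\nabla f(x_k)-x_0\right)-2\rho\, m_k .
\end{equation}
\end{theorem}

Equivalently, reaching a gap of $\varepsilon LD^2$ takes $(\frac14+o(1))\,\varepsilon^{-1/2}\log(1/\varepsilon)$ steps with constant coefficients, against $(1+o(1))\,\varepsilon^{-1/2}$ steps without that restriction.

The iteration \eqref{eq:tmm} is the triple momentum method of \citet{TMM} applied to $f$ plus a multiple of $\norm{x-x_0}^2$. Regularizing in this way is classical and is known to lose logarithmic factors~\cite{Nes12,LRP}, which can be removed by varying the regularization over time~\cite{AH}. The substance of Theorem~\ref{thm:main} is the lower bound: no constant choice of coefficients reduces this loss.

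Two simpler results show what is needed on each side. Call \eqref{eq:method} a \emph{momentum method} if $0\le K_1\le K_2\le\cdots$. Examples are the heavy-ball method and Nesterov's method with constant nonnegative parameters. Asymptotically, none of these improves on the optimal constant stepsize.

\begin{proposition}\label{prop:momentum}
Every momentum method has $\sup_{\mathcal F_{L,D}}f(x_N)-\inf f\ge LD^2/(8N+2)$.
\end{proposition}

On the other side, quadratics cannot prove our lower bound.

\begin{proposition}\label{prop:quad}
There is an absolute constant $C$ such that, for each $N\ge4$, some method \eqref{eq:method} has $f(x_k)-\inf f\le CLD^2/N^2$ for all $k\ge N$ and all $(f,x_0)\in\mathcal F_{L,D}$ with $f$ quadratic.
\end{proposition}

The closest earlier lower bound is that of \citet{AS}. Using quadratics, they rule out acceleration for stationary methods whose coefficients depend on $L$ alone. This does not apply once the coefficients may depend on $N$, where the best bound we know of is the oracle bound of order $1/N^2$. Limits on the linear rates of time-invariant methods under strong convexity appear in~\cite{LS,UPS}. A lower bound specific to the heavy-ball method, allowing variable parameters, appears in~\cite{MZ}. Our theorem concerns the query points $x_k$ at all $k\ge N$. We do not settle the variants that ask for accuracy only at $k=N$ or that allow a separate output sequence.

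\section{Preliminaries}
Rescaling lets us assume $L=D=1$. We write $g_k=\nabla f(x_k)$ and $y_k=x_k-g_k$, and we set $K_0=1$.

\paragraph{Performance estimation}
As in~\cite{DT,GSW}, our upper bound is a nonnegative combination of the inequalities
\[
Q(x,x'):=f(x)-f(x')-\ip{\nabla f(x'),x-x'}-\tfrac12\norm{\nabla f(x)-\nabla f(x')}^2\ge0,
\]
which hold for every $1$-smooth convex $f$.

\paragraph{Moreau envelopes}
A \emph{potential} is a continuous convex function $\phi\ge0$ on a real Hilbert space with $\phi(0)=0$. Its envelope $f(x)=\min_y\phi(y)+\frac12\norm{x-y}^2$ is $1$-smooth and convex, with minimum $f(0)=0$. Running \eqref{eq:method} on $f$ gives $f(x_k)\ge\phi(y_k)$ and
\begin{equation}\label{eq:traj}
y_k=x_0-\sum_{j=0}^{k}K_{k-j}\,g_j,\qquad g_k\in\partial\phi(y_k).
\end{equation}
Proximal points are unique, so any sequences satisfying \eqref{eq:traj} up to some step are the true ones up to that step. We call them the \emph{trajectory} of $\phi$ from $x_0$. If the weights $K$ attain a value at most $\epsilon$ in \eqref{eq:minimax}, then every trajectory has
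\begin{equation}\label{eq:guarantee}
\phi(y_k)\le\epsilon\norm{x_0}^2\qquad\forall k\ge N .
\end{equation}
This holds in infinite dimension too, as one sees by restricting $f$ to the span of $x_0,g_0,\dots,g_k$.

\paragraph{Generating functions}
We identify a sequence $(a_k)_{k\ge0}$ with the series $a=\sum_ka_k\zeta^k$ and write $[a]_k$ for its $k$th coefficient. The first relation in \eqref{eq:traj} then reads $y=x_0/(1-\zeta)-Kg$. Beyond textbook complex analysis, we use the following minimum modulus theorem.

\begin{lemma}[{\cite[Chapter I, Theorem 11]{Levin}}]\label{lem:levin}
Let $F$ be holomorphic on $|z|\le2eR$ with $F(0)=1$, and let $0<\xi<1$. Outside finitely many discs whose radii sum to at most $4\xi R$, every $z$ with $|z|\le R$ satisfies
\[
\log|F(z)|\ge-\left(2+\log\frac{3e}{2\xi}\right)\log\max_{|z'|\le2eR}|F(z')| .
\]
\end{lemma}

\section{A Certificate for the Upper Bound}
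The choice $\rho=1-\log N/N$ gives $\rho^k\le1/N$ for $k\ge N$. Thus the next theorem implies the upper bound in Theorem~\ref{thm:main}. Its proof is a version of the known Lyapunov analysis of the triple momentum method.

\begin{theorem}\label{thm:upper}
For $\rho\in(0,1)$, $(f,x_0)\in\mathcal F_{1,1}$ and $k\ge1$, the method \eqref{eq:tmm} has
\[
f(x_k)-\inf f\le\frac{(1-\rho)^2}{4-2(1-\rho)^2}+12(1-\rho)\rho^k+27\rho^{2k}.
\]
\end{theorem}
\begin{proof}
Translate so that $x_0=0$, and let $x_\star$ be a minimizer with $\norm{x_\star}\le1$. For $k\ge1$,
\begin{equation}\label{eq:rec}
g_k=m_k-\rho m_{k-1},\qquad y_k-\rho^2y_{k-1}=-(m_k+\rho m_{k-1}).
\end{equation}
Put $S=(1-\rho)^{-2}$, let $\bar x$ minimize $f(x)+\norm x^2/(2(S-1))$, and let $\bar g=\nabla f(\bar x)$. Then $\bar x=-(S-1)\bar g$. The inequalities $Q(\bar x,x_\star)\ge0$ and $Q(x_\star,\bar x)\ge0$ give
\[
\tfrac12\norm{\bar g}^2\le f(\bar x)-\inf f\le\norm{\bar g}-(S-\tfrac12)\norm{\bar g}^2 .
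\]
Hence $\norm{\bar g}\le1/S$ and $f(\bar x)-\inf f\le1/(4S-2)$.

The constant sequences $\bar g$, $\bar y=\bar x-\bar g$ and $\bar m=\bar g/(1-\rho)$ satisfy \eqref{eq:rec}. So do the differences $\tilde g_k=g_k-\bar g$, $\tilde y_k=y_k-\bar y$ and $\tilde m_k=m_k-\bar m$. With $B_k=Q(x_k,\bar x)$, expanding the definitions gives
\[
Q(x_{k-1},x_k)=B_{k-1}-B_k+\ip{\tilde g_k,\tilde y_k-\tilde y_{k-1}},\qquad
Q(\bar x,x_k)=\ip{\tilde g_k,\tilde y_k}-B_k .
\]
By \eqref{eq:rec}, the quantity $V_k=B_k+\norm{\tilde m_k}^2$ therefore satisfies
\[
\rho^2V_{k-1}-V_k=\rho^2Q(x_{k-1},x_k)+(1-\rho^2)Q(\bar x,x_k)\ge0 .
\]
Since $B_0\le\frac12$ and $\norm{\tilde m_0}\le2$, we get $V_k\le9\rho^{2k}$. Then \eqref{eq:rec} gives $\norm{\tilde g_k}\le6\rho^k$ and, by induction from $\norm{\tilde y_0}\le2$, also $\norm{\tilde y_k}\le6\rho^k/(1-\rho)$. Substituting these bounds into
\[
f(x_k)-f(\bar x)=\ip{\bar g,\tilde y_k+\tilde g_k}+B_k+\tfrac12\norm{\tilde g_k}^2
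\]
completes the proof.
\end{proof}

\section{The Structure of a Faster Method}\label{sec:structure}
Suppose the lower bound in Theorem~\ref{thm:main} fails. Then there is a fixed $\gamma\in(0,1)$ such that, for infinitely many $N$, some weights $K$ satisfy \eqref{eq:guarantee} with
\[
\epsilon=\frac{\gamma^2\ell^2}{4N^2},\qquad\text{where }\ell=\log N .
\]
In this section and the next, $N$ is large and belongs to this sequence. All constants depend only on $\gamma$, and $C$ may change from line to line.

The plan is as follows. A Huber function forces the total weight $S$ to be at least about $1/(4\epsilon)$. Constant coefficients give this weight to every gradient, including the first, which can have norm one. A steep wall next to $x_0$ thus throws the iterates a distance of nearly $N$. Section~\ref{sec:hard} shows that recovering takes about $\sqrt S\log N>N$ steps. To carry this out for arbitrary weights, we first prove that they must grow linearly at small lags and that their partial sums must settle early.

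\paragraph{Quadratic and Huber functions}
The two functions that determine the optimal constant stepsize give our first constraints. The first lemma is in the spirit of the gain margin argument of~\cite{UPS}.

\begin{lemma}\label{lem:stable}
The series $K$ converges in the unit disc and omits $(-\infty,0]$. For a symmetric probability measure $\nu$ on the circle, $K=P^2$ with
\[
P(\zeta)=\int\frac{1+\zeta e^{-\ii\omega}}{1-\zeta e^{-\ii\omega}}\,d\nu(\omega).
\]
Consequently $|K_j|\le4j$ for $j\ge1$, and for $|\zeta|=t<1$,
\begin{equation}\label{eq:apriori}
\sum_{j\le k}|K_j|\le2(k+1)^2,\qquad|K(\zeta)|\le\frac4{(1-t)^2},\qquad
\frac1{2\pi}\int_{-\pi}^{\pi}|K(te^{\ii\omega})|\,d\omega\le\frac4{1-t}.
\end{equation}
\end{lemma}
\begin{proof}
For $\lambda>0$, the trajectory of $\lambda y^2/2$ from $1$ satisfies $(1-\zeta)y=1/(1+\lambda K)$. It is bounded by \eqref{eq:guarantee}, so $1/(1+\lambda K)$ is holomorphic in the disc. Thus $K$ is meromorphic there and takes no negative value. It has no zeros or poles, since it would take negative values near them.

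Its principal square root $P$ has positive real part, real coefficients, and $P(0)=1$. Herglotz's theorem gives $\nu$. The bounds follow from $P_0=1$, from $|P_j|=|2\int\cos(j\omega)\,d\nu|\le2$, and from Parseval's identity.
\end{proof}

Set $s_0=\ell^{-3}$, $\zeta_0=e^{-s_0/N}$ and $S=K(\zeta_0)>0$.

\begin{lemma}\label{lem:huber}
We have $S\ge(1-o(1))N^2/(\gamma\ell)^2$.
\end{lemma}
\begin{proof}
The trajectory of $2\epsilon|y|$ from $1$ has $|g_k|\le2\epsilon$. It has $|y_k|\le\frac12$ for $k\ge N$ by \eqref{eq:guarantee}, and $|y_k|\le1+\ell^2$ for $k<N$ by \eqref{eq:apriori}. Therefore
\[
1-2\epsilon S\le(1-\zeta_0)\,y(\zeta_0)\le\tfrac12+s_0(1+\ell^2).\qedhere
\]
\end{proof}

\paragraph{A string and a wall}
For $T>0$ and square-summable $z=(z^{(0)},z^{(1)},\dots)$, let
\[
E_T(z)=\frac1{2T^2}\sum_{n\ge1}\big(z^{(n-1)}-z^{(n)}\big)^2 .
\]
This is a scaled form of Nesterov's tridiagonal quadratic~\cite{Nes04}. The Koebe function $q\mapsto q/(1-q)^2$ maps the unit disc conformally onto $\mathbb C\setminus(-\infty,-\frac14]$. By Lemma~\ref{lem:stable}, there is thus a holomorphic function $q$ on the disc, depending on $T$ and with real coefficients, such that
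\begin{equation}\label{eq:q}
K=\frac{T^2q}{(1-q)^2},\qquad|q|<1,\qquad q\notin(-1,0],\qquad
|q|\le\frac{4|K|}{T^2}\le\frac{16}{T^2(1-|\zeta|)^2}.
\end{equation}
Let $e_0=(1,0,0,\dots)$. Suppose a trajectory $(z_k)$ starts from $ae_0$ and has subgradients $\nabla E_T(z_k)-\psi_ke_0$ for a scalar sequence $\psi$. Then
\begin{equation}\label{eq:string}
z^{(n)}=\Big(K\psi+\frac a{1-\zeta}\Big)(1-q)q^n,\qquad
z^{(n-1)}-z^{(n)}=T^2\psi q^n+\frac{a(1-q)^2q^{n-1}}{1-\zeta}.
\end{equation}
Indeed, substitution shows that this solves $z+K\nabla E_T(z)=(K\psi+a/(1-\zeta))e_0$. Each coefficient is square-summable in $n$ because $|q(0)|<1$, and the solution is unique because $I+\nabla E_T$ is invertible.

The \emph{wall potential} is $E_T(z)+\max\{-z^{(0)},0\}$. Its trajectory from $-e_0$ has the form \eqref{eq:string} with $a=-1$ and
\begin{equation}\label{eq:psi}
\psi_0=1,\qquad0\le\psi_k\le1 .
\end{equation}
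Here $\psi_0=1$ because the first proximal point is $0$. The iterates may hit the wall again, and we use nothing about $\psi$ beyond \eqref{eq:psi}.

\begin{lemma}\label{lem:growth}
There is a constant $c\in(0,1)$ such that $K_j\ge cj$ for $0\le j\le cN/\ell$.
\end{lemma}
\begin{proof}
We show that $\nu$ has more than half of its mass near $0$. Fix $\gamma<\gamma_1<\gamma_2<1$. Choose $M$ with $(M+3)\gamma_1<M\gamma_2$, and then $\vartheta\in(0,1)$ so small that
\begin{equation}\label{eq:theta}
\sinh\big((M+3)\gamma_1\vartheta/2\big)\le M\gamma_2\vartheta/2\le1 .
\end{equation}
Take $T=\vartheta N/\ell$. Consider the trajectories from $-e_0$ of the wall potential and of $E_T$ alone. In both, \eqref{eq:guarantee} gives $|z_k^{(n-1)}-z_k^{(n)}|\le T\sqrt{2\epsilon}\le1$ for $k\ge N$. Subtracting the two instances of \eqref{eq:string} gives $|[\psi q^n]_k|\le2/T^2$ for $k\ge N$ and $n\ge1$.

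Let $m=\lceil\ell^2\rceil$, $n=\lceil\ell/(\gamma_1\vartheta)\rceil$ and $G=\big(\frac{1+\zeta}2\big)^m\psi q^n$. Then $|G_k|\le2/T^2$ for $k\ge N+m$, so these terms contribute at most $N^{-1+o(1)}$ to $G(\zeta_0)$. By \eqref{eq:q} we may write $q=e^{-2u}$ with $\re u>0$ and $|\im u|<\pi/2$, and then
\begin{equation}\label{eq:sinh}
1/P=(2/T)\sinh u .
\end{equation}
Lemma~\ref{lem:huber} gives $2u(\zeta_0)\le T/\sqrt S\le(1+o(1))\gamma\vartheta$. Since $\psi(\zeta_0)\ge1$, it follows that $G(\zeta_0)\ge N^{-\gamma/\gamma_1-o(1)}$. Hence $|G_k|\ge N^{-2}$ for some $k<N+m$.

Let $\sigma=M\ell/N$. On the circle $|\zeta|=e^{-\sigma}$ we have $|\psi|=o(N)$. Cauchy's estimate thus gives a point $\zeta_1$ on this circle with
\[
\Big|\frac{1+\zeta_1}2\Big|^m|q(\zeta_1)|^n\ge N^{-M-3}.
\]
Both factors are at most one. The bound on the first forces $\re\zeta_1>0$. The bound on the second gives $\re u(\zeta_1)\le(M+3)\gamma_1\vartheta/2$. Now $\re\sinh u\le\sinh\re u$ and $|\sinh u|^2\le1+\sinh^2\re u$. So \eqref{eq:theta} and \eqref{eq:sinh} show that $p=P(\zeta_1)$ satisfies
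\[
\re(1/p)\le\gamma_2\sigma,\qquad|p|\ge T/3 .
\]

Put $v(\omega)=1/(1-\zeta_1e^{-\ii\omega})$. Then $p=2\int v\,d\nu-1$ and
\[
\int|v|^2d\nu=\frac{\re p}{1-e^{-2\sigma}}\le\Big(\frac{\gamma_2}2+o(1)\Big)|p|^2 .
\]
For a constant $\Lambda$, let $J$ be the arc of half-length $\Lambda/T$ centered at $\arg\zeta_1$. Off $J$ we have $|v|\le2T/\Lambda\le6|p|/\Lambda$. Applying Cauchy--Schwarz on $J$ and dividing by $|p|$ gives
\[
1\le\sqrt{2\gamma_2\,\nu(J)}+12/\Lambda+o(1).
\]
For $\Lambda$ large, this yields $\nu(J)\ge\frac12+b$ with a constant $b>0$. Since $\nu$ is symmetric, $J$ meets $-J$. As $|\arg\zeta_1|<\pi/2$, we conclude that $J\subseteq[-2\Lambda/T,2\Lambda/T]$. For a small constant $c$ and $1\le j\le cN/\ell$,
\[
P_j\ge2\left[(\tfrac12+b)\cos(2\Lambda c/\vartheta)-(\tfrac12-b)\right]\ge2b .
\]
Also $P_0=1\ge2b$. Thus $K_j=[P^2]_j\ge4b^2j$ in this range, and we may take $c\le4b^2$.
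\end{proof}

\paragraph{An instance whose gap stays large}
We need a lower bound on a potential at every early step, without exception. The following positivity property rules out cancellation. In the next two lemmas, $T=N/\ell$.

\begin{lemma}\label{lem:positive}
There is a constant $A\ge2$ such that, with $\mu=(A+A^{-1}-2)/T^2$, the series $R=K/(1-\mu K)$ has $R_k\ge ck/2$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Let $W_j=cj/2$, $\Delta=K-W$ and $U=1/(1-\mu W)$. Define $\tau>0$ by $2\cosh\tau=2+\mu c/2$. For fixed $A$ we have $\mu\to0$, so $\tau^2\ge\mu c/4$. Since $W=\frac c2\zeta/(1-\zeta)^2$,
\[
U_0=1,\qquad U_j=\frac{\mu c}2\,\frac{\sinh j\tau}{\sinh\tau}\quad(j\ge1).
\]
In particular, $U_j\ge\mu cj/2$ and $U_{j+1}\ge e^\tau U_j$ for $j\ge1$.

We claim that $\Delta U$ has nonnegative coefficients. Let $h=\lfloor cT/2\rfloor$. We have $\Delta_j\ge cj/2$ for $j\le2h$ and $\Delta_j\ge-5j$ for all $j$. This settles $k\le2h$. For $k>2h$, split $[\Delta U]_k=\sum_j\Delta_jU_{k-j}$ into the ranges $j\le h$, $h<j\le2h$, $2h<j<k$ and $j=k$. Dropping the second range and using $U_{k-h}\ge\mu ck/4$ in the last gives
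\[
[\Delta U]_k\ge U_{k-h}\Big(\frac{ch^2}4-5\sum_{j\ge1}je^{-\tau j/2}-\frac{20}{\mu c}\Big)
\ge U_{k-h}\Big(\frac{ch^2}4-\frac{100}{\mu c}\Big).
\]
This is nonnegative for a large enough constant $A$, which proves the claim.

Finally, $1-\mu K=(1-\mu W)(1-\mu\Delta U)$, and the constant term of $\mu\Delta U$ is $\mu<1$. Hence $R=(\Delta U+WU)\sum_{n\ge0}(\mu\Delta U)^n$, which dominates $W$ coefficientwise.
\end{proof}

From now on, fix
\[
\eta=(1-\gamma)/4,\qquad\beta=N^{-1-\eta}.
\]

\begin{lemma}\label{lem:switch}
There are a constant $\delta\in(0,1)$, a potential $\phi_1$ and a point $x_0$ with $\norm{x_0}^2=2$ whose trajectory has
\[
\phi_1(y_k)\ge N^{\eta}\beta^2(k+1)^2\qquad\forall k\le\delta N .
\]
\end{lemma}
\begin{proof}
Take $\phi_1(z,t)=E_T(z)+\max\{-z^{(0)},0\}+|t|/(4N^2)$ and $x_0=(-e_0,1)$. By \eqref{eq:apriori}, the scalar coordinate has $t_k\ge\frac12$ for $k<N$. So $\phi_1(y_k)\ge1/(8N^2)$, which suffices when $k\le N^{\eta/3}$.

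Let $B=A^{40/\eta}$. By \eqref{eq:q}, for a small constant $\delta$ we have $|q|\le1/(AB)$ on the disc $|\zeta|\le e^{-1/(\delta T)}$. On this disc, $|\psi|\le N$ and
\[
R=\frac{T^2q}{(1-Aq)(1-q/A)}=T^2\sum_{n\ge1}a_nq^n,\qquad
0<a_n=\frac{A^n-A^{-n}}{A-A^{-1}}\le A^n .
\]
Let $N^{\eta/3}<k\le\delta N$. Then $e^{k/(\delta T)}\le N$, so Cauchy's estimate gives $|[T^2\psi q^n]_k|\le N^4(AB)^{-n}$. The terms with $n>n_0=\lceil4\ell/\log B\rceil$ therefore contribute at most $1$ to $[R\psi]_k$. Since $A^{n_0}\le AN^{\eta/10}$, Lemma~\ref{lem:positive} and \eqref{eq:psi} give
\[
ck/2\le[R\psi]_k\le1+2AN^{\eta/10}\max_{1\le n\le n_0}|[T^2\psi q^n]_k| .
\]
The function $(1-q)^2q^{n-1}$ is bounded by $4$. By Parseval and Cauchy--Schwarz, the last term of \eqref{eq:string} thus has $k$th coefficient at most $4\sqrt{k+1}\le6kN^{-\eta/6}$ in absolute value. So some $n$ has $|z_k^{(n-1)}-z_k^{(n)}|\ge kN^{-\eta/10}/C$. Hence
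\[
E_T(z_k)\ge\frac{k^2N^{-\eta/5}}{CT^2}\ge N^{-2-\eta}(k+1)^2 .\qedhere
\]
\end{proof}

\paragraph{The total weight settles early}
Let $S_k=K_0+\dots+K_k$. Placing $\phi_1$ inside a maximum lets us apply a known, constant gradient to new coordinates for $\delta N$ steps. We use this to control $S_k$, by a quantitative argument of the kind behind Titchmarsh's convolution theorem.

\begin{lemma}\label{lem:settle}
Uniformly for $\delta N\le k\le N$, we have $S_k=S+O(N^2/\ell^3)$.
\end{lemma}
\begin{proof}
In this proof $T=20N$, and $q$ is given by \eqref{eq:q} for this $T$. The potential $\phi_1$ is unchanged. Set
\[
w=(\log\ell)^2,\qquad j=\lceil w^3\rceil,\qquad\Omega=\ell^6 .
\]
Note that $e^{-\delta w}$ is smaller than any fixed power of $1/\ell$, while $e^{j^2}=N^{o(1)}$.

\emph{Step 1: a driven string.} Consider the trajectory from $(x_0,0)$ of the potential
\[
\max\{\phi_1(y)-\beta z^{(0)},\,0\}+E_T(z).
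\]
Its $z$-part has the form \eqref{eq:string} with $a=0$ and $\psi=\beta\theta$, where $\theta_k\in[0,1]$ is the weight of the first piece in the subgradient. By the last bound in \eqref{eq:apriori} and Cauchy's formula, $|[K(1-q)]_k|\le C(k+1)$. Thus any sequence $\theta$ in $[0,1]$ gives $\beta|z^{(0)}_k|\le C\beta^2(k+1)^2$.

It follows that taking $\theta_k=1$ and $y_k$ from Lemma~\ref{lem:switch} makes the first piece positive, and so satisfies \eqref{eq:traj}, for all $k\le\delta N$. Together with \eqref{eq:guarantee}, this shows
\begin{equation}\label{eq:driven}
\theta_k=1\quad(k\le\delta N),\qquad
|[\theta q^n]_k|\le\frac{2\sqrt\epsilon}{\beta T}\le\ell N^{\eta-1}\quad(k\ge N,\ n\ge1).
\end{equation}

\emph{Step 2: an approximate continuation of $K$.} Regard all functions as functions of $s$ through $\zeta=e^{-s/N}$. Let $\Theta=\theta/N$, and for $n\ge1$ define the entire functions
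\[
F_n(s)=\frac1N\sum_{k<N}[\theta q^n]_k\,e^{-sk/N}.
\]
By \eqref{eq:q}, $|q|\le1/20$ when $\re s\ge1$. Parseval's identity on $\re s=1$ and Cauchy--Schwarz give $\sum_{k<N}|[\theta q^n]_k|\le eN20^{-n}$. Using also \eqref{eq:driven} and $\eta<\frac14$, we obtain
\begin{equation}\label{eq:F}
|F_n(s)|\le20^{-n}e^{1+\max\{0,-\re s\}}\ \ \text{for all }s,\qquad
|F_n-\Theta q^n|\le N^{-1/2}\ \ \text{for }\re s\ge s_0/2 .
\end{equation}
Let $Z=F_2^{\,j}-F_1^{\,j-1}F_{j+1}$. This expression vanishes if each $F_n$ is replaced by $\Theta q^n$. So \eqref{eq:F} gives $|Z|\le2jN^{-1/2}$ on $\re s=1$. Since $Z$ is a polynomial in $\zeta$ of degree at most $jN$, the maximum principle gives
\[
|Z|\le2jN^{-1/2}e^{j(w+1)}\le N^{-1/3}\qquad\text{for }\re s\ge-w .
\]
Call $s$ \emph{good} if $\re s\ge-w$ and $|F_1(s)|\ge e^{-j}$. At a good point, $\tilde q=F_2/F_1$ satisfies
\[
|\tilde q|^j\le\frac{|F_{j+1}|}{|F_1|}+\frac{|Z|}{|F_1|^j}\le e^{j+w+1}20^{-j}+N^{-1/3}e^{j^2}\le2^{-j}.
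\]
Hence $\tilde K=T^2\tilde q/(1-\tilde q)^2$ is holomorphic near every good point and has $|\tilde K|\le CN^2$ at such points. At good points with $\re s\ge s_0/2$, \eqref{eq:F} also gives $|\tilde q-q|\le2N^{-1/2}e^j\le N^{-1/3}$, and so $|\tilde K-K|\le CN^{5/3}$.

\emph{Step 3: most points are good.} Let $\re s=w$ and $|\im s|\le\Omega$. The first part of \eqref{eq:driven} gives
\[
|\Theta(s)|\ge1/|s|-Ce^{-\delta w}\ge1/(3\Omega).
\]
At such a point $|\zeta|\le\zeta_0$, so comparing Poisson kernels and using Lemma~\ref{lem:huber} gives
\[
\re P(\zeta)\ge\Big(1+\frac{|\zeta-\zeta_0|}{1-\zeta_0}\Big)^{-2}P(\zeta_0)\ge N\ell^{-20}.
\]
Thus $|q|\ge|K|/(2T^2)\ge\ell^{-41}$, and \eqref{eq:F} yields $|F_1(s)|\ge e^{-w}$.

For each integer $n$ with $|n|\le\Omega$, apply Lemma~\ref{lem:levin} to $F_1(w+\ii n+z)/F_1(w+\ii n)$ with radius $3w$ and $\xi=e^{-w}$. By \eqref{eq:F}, the logarithm of the maximum modulus is at most $Cw$. So $|F_1|\ge e^{-Cw^2}\ge e^{-j}$ off the exceptional discs. The discs of radius $3w$ cover the rectangle
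\[
\mathcal R=\{s:\ -w\le\re s\le s_0/2,\ |\im s|\le\Omega\}.
\]
Hence every point of $\mathcal R\setminus\mathcal E$ is good, where $\mathcal E$ is a finite union of open discs with total radius at most $C\Omega we^{-w}\le e^{-w/2}$. After enlarging these discs slightly, we may assume that their boundaries are in general position.

\emph{Step 4: shifting the contour.} Let $\delta N\le k\le N$. Cauchy's formula gives
\[
S-\sum_{n\le k}K_n\zeta_0^n=\frac1{2\pi\ii}\int_{s_0/2-\ii\pi N}^{s_0/2+\ii\pi N}KH\,ds,\qquad
H(s)=\frac{e^{(s-s_0)(k+1)/N}}{N(1-e^{(s-s_0)/N})}.
\]
On this segment and on $\mathcal R$, the function $H$ is holomorphic and $|H|\le Ce^{\delta\re s}/|s-s_0|$.

By \eqref{eq:apriori}, the part of the segment with $|\im s|>\Omega$ contributes at most $CN^2/(\Omega s_0)$. The rest of the segment is the right side of $\mathcal R$. Its part inside $\mathcal E$ contributes at most $CN^2s_0^{-3}e^{-w/2}$. On its part outside $\mathcal E$, replacing $K$ by $\tilde K$ changes the integral by at most $CN^{5/3}\Omega/s_0$.

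By Cauchy's theorem, the resulting integral of $\tilde KH$ can be moved to the rest of the boundary of $\mathcal R\setminus\mathcal E$. The left side, the two horizontal sides, and the circular arcs contribute at most
\[
CN^2\Omega e^{-\delta w},\qquad CN^2w/\Omega,\qquad CN^2e^{-w/2}/s_0,
\]
respectively. All six bounds are $O(N^2/\ell^3)$. Finally, \eqref{eq:apriori} gives $|S_k-\sum_{n\le k}K_n\zeta_0^n|\le2s_0(N+1)^2=O(N^2/\ell^3)$.
\end{proof}

\section{Construction of a Hard Instance}\label{sec:hard}
We now use $\phi_1$ to push the iterates far out in a new direction, and then make their return slow. The return is governed by a maximum of linear functions that reveals one coordinate per step. This part adapts the zero-chain constructions of~\cite{Drori,DroriTaylor}, and its rate is that of the oracle lower bound of \citet{DroriTaylor} for condition number $S$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
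We keep the assumption and notation of Section~\ref{sec:structure}. Let $\alpha=(1+\gamma)\ell/N$. Since $1+\gamma>2\gamma$, Lemmas~\ref{lem:huber} and~\ref{lem:settle} give
\begin{equation}\label{eq:alpha}
\alpha^2S_k\ge4\qquad\text{for }\delta N\le k\le N .
\end{equation}
Let $v$ be the unit vector with entries $v_n=\sqrt{\alpha(1-\alpha)^n}$ for $n\ge0$. Define
\[
h_{-1}(y,z)=\phi_1(y)-\beta\ip{v,z},\qquad
h_j(z)=\beta\Big(\frac2\alpha v_jz^{(j)}-\sum_{n\ge j}v_nz^{(n)}\Big)\quad(j\ge0),
\]
and consider the trajectory from $(x_0,0)$ of the potential
\[
\phi=\max\{0,h_{-1},h_0,\dots,h_{N+1}\}.
\]
A direct computation shows that
\begin{equation}\label{eq:hidden}
z^{(n)}=\beta S_kv_n\ \text{ for all }n\ge j\quad\Longrightarrow\quad h_j(z)=\beta^2S_k(1-\alpha)^j .
\end{equation}
We claim that for each $k\le N$ and each $n>k$, the $z^{(n)}$-component of $g_k$ equals $-\beta v_n$.

First let $k\le\delta N$. Take $y_k$ from Lemma~\ref{lem:switch} and $z_k=\beta S_kv$. By \eqref{eq:apriori} and \eqref{eq:hidden}, at this point
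\[
h_{-1}\ge(N^\eta-2)\beta^2(k+1)^2,\qquad|h_j|\le2\beta^2(k+1)^2\quad(j\ge0).
\]
So only $h_{-1}$ is active. These points satisfy \eqref{eq:traj} with subgradients whose $z$-part is $-\beta v$, and the claim holds in this range.

Next let $\delta N<k\le N$, and assume the claim at all earlier steps. Let $(y,z)$ be the proximal point of the $k$th iterate for the truncated function $\phi^k=\max\{h_{-1},h_0,\dots,h_k\}$, and let $g\in\partial\phi^k(y,z)$ be the associated subgradient. It is a convex combination of subgradients of the pieces. Thus its $z^{(n)}$-component is $-\beta v_n$ for $n>k$, and its $z^{(k)}$-component is $-\beta v_k(1-2p/\alpha)$, where $p\in[0,1]$ is the weight of $h_k$. With the induction hypothesis, this gives
\[
z^{(n)}=\beta S_kv_n\quad(n>k),\qquad z^{(k)}=\beta v_k(S_k-2p/\alpha).
\]
By \eqref{eq:alpha} and \eqref{eq:hidden}, every $j>k$ has
\[
h_k(z)\ge\beta^2(1-\alpha)^k\Big(S_k-\frac4\alpha\Big)\ge\beta^2S_k(1-\alpha)^{k+1}\ge h_j(z)>0 .
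\]
So $\phi=\phi^k$ at $(y,z)$. Since $\phi\ge\phi^k$ everywhere, $g\in\partial\phi(y,z)$. Hence $g=g_k$, which proves the claim.

At $k=N$, the claim and \eqref{eq:hidden} give
\[
\phi(y_N,z_N)\ge\beta^2S_N(1-\alpha)^{N+1}\ge N^{-2\eta-(1+\gamma)-o(1)}=N^{-2+(1-\gamma)/2-o(1)}.
\]
But \eqref{eq:guarantee} bounds the left side by $2\epsilon=N^{-2+o(1)}$. This contradiction completes the proof.
\end{proof}

\section{Momentum Methods and Quadratics}
It remains to prove the two propositions from the introduction.

\begin{proof}[Proof of Proposition~\ref{prop:momentum}]
We work in one dimension with $x_0=1$ and a parameter $t>0$.

If $K_N\le2$, let $f$ be the Huber function equal to $x^2/2$ for $|x|\le t$ and to $t|x|-t^2/2$ otherwise. Every gradient is at most $t$, so $x_N\ge1-2Nt$. Thus $f(x_N)\ge t-(2N+\frac12)t^2$, and the best $t$ gives $1/(8N+2)$.

If $K_N>2$, let $f$ equal $x^2/2$ for $x\ge-t$ and $-tx-t^2/2$ otherwise. Then $g_0=1$ and every gradient is at least $-t$, so $x_N\le1-K_N+t(N-1)K_N$. Using $f(x_N)\ge-tx_N-t^2/2$, the best $t$ gives
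\[
f(x_N)\ge\frac{(K_N-1)^2}{4(N-1)K_N+2}\ge\frac1{8N-6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
All constants here are absolute. Let $b=N^{-1/2}$, $u=1-\zeta$ and $Y=(1-b)u+b\sqrt u$. Choose the weights $K=\frac12(1+Y^{-2})$, which have $K_0=1$. By diagonalizing, it suffices to treat $f(x)=\lambda x^2/2$ with $0<\lambda\le1$ and $x_0=1$. With $\xi=\sqrt{\lambda/(2-\lambda)}$, the iterates have generating function
\[
x=\frac1{1-\lambda/2}\cdot\frac{Y^2}{u(Y^2+\xi^2)}.
\]
Thus $(1-\lambda/2)\,\xi x_k$ is the real part of the $k$th coefficient of
\[
F=\frac Yu\cdot\frac{\xi}{Y+\ii\xi}.
\]
Since $\lambda\le2\xi^2$, it is enough to show $|[F]_k|\le C/N$ for $k\ge N$.

On the circle $\zeta=(1-1/k)e^{\ii\omega}$, $|\omega|\le\pi$, put $t=|u|\asymp1/k+|\omega|$ and $d=|Y+\ii\xi|$. Since $\re u>0$, we have $|Y|\asymp t+b\sqrt t$ and $d\ge\re Y\ge b\sqrt{t/2}$. We also have $|Y'|\le C|Y|/t$, $|Y''|\le C|Y|/t^2$ and $\xi\le d+|Y|$. Hence
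\[
|F''|\le C\,\frac{|Y|}{t^3}\Big(1+\frac{|Y|}d\Big)^3 .
\]
We integrate this bound in $\omega$ over three sets.

Where $t\le1/N$, it is at most $Cbt^{-5/2}$, with integral at most $Cbk^{3/2}\le Ck^2/N$. Where $t>1/N$ and $d\ge|Y|/2$, it is at most $Ct^{-2}$, with integral at most $CN$.

On the remaining set, $t\asymp|Y|\asymp\xi$ and $|F''|\le C\xi/d^3$. Since $\re(dY/du)\ge\frac12$ on the right half-plane, $|Y(u)-Y(u')|\ge|u-u'|/2$. Let $\omega_*$ minimize $d$ on the circle. The triangle inequality gives $2d\ge|Y(u)-Y(u_*)|$, where $u_*$ is the value of $u$ at $\omega_*$. So on this set $d\ge(b\sqrt\xi+|\omega-\omega_*|)/C$, with angular distance taken on the circle. The integral over this set is therefore at most $C/b^2=CN$.

Cauchy's formula now gives $k(k-1)|[F]_k|\le C(k^2/N+N)$, as required.
\end{proof}

\end{document}
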